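\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{A Basic Calculation under right-censoring: An Elementary Proof of the Limit Law of the ABC Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The area between two Kaplan-Meier curves, or ABC statistic, estimates the $L^1$-distance between two survival functions. Mack, M\"ollenhoff and Dobler found its limit distribution, which need not be normal, from a functional central limit theorem and a delta method for directionally Hadamard differentiable maps. We give a short proof which uses neither. One variance formula and one telescoping sum describe the Kaplan-Meier estimator at fixed times. Averaging over finitely many random times then reduces the theorem to the central limit theorem for bounded i.i.d.\ random vectors. No result from survival analysis is assumed. The hypotheses are unchanged: event and censoring distributions may have arbitrary atoms, and the two curves may cross or partly coincide.
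\end{abstract}

\section{Introduction}

When two treatments are compared in terms of a time-to-event endpoint, their survival curves often cross, or run together for a while before they separate. A hazard ratio is then hard to interpret, and early and late effects can cancel in a difference of restricted mean survival times. The area between the curves has neither drawback. To turn it into a confidence interval or an equivalence test, one needs the distribution of its estimator for an arbitrary pair of curves.

For testing equality, the statistic goes back to \citet{lin2010}, and its limit under equal curves to \citet{liu2020}. \citet{bastian2024} allowed arbitrary pairs of parametric regression curves and obtained a limit with an extra term from the set where the curves agree. This set plays the same role in the work of \citet{baillo2024} on almost stochastic dominance. For right-censored data, the general limit law is Theorem~2 of \citet{mack2026}, the result on which their tests are built.

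Their proof follows the approach of \citet{bastian2024} and has three parts. The first is the weak convergence of the Kaplan-Meier process in the supremum norm. This is a substantial theorem, usually derived from a functional martingale central limit theorem, or from Donsker's theorem and the differentiability of the product integral \citep{breslow1974,gill1980,gill1990}. The second is the directional Hadamard differentiability of the $L^1$-norm, shown by a chain rule, a subsequence argument and uniform integrability. The third is the delta method of \citet{shapiro1991}.

The present paper dispenses with all three. An integral over time is close to an average over a few random times, so nothing has to be controlled in the supremum norm. At a fixed time, the absolute value is piecewise linear and needs no expansion. What remains is a fixed-time statement about the Kaplan-Meier estimator, which we prove from its definition. The only limit theorem quoted is the multivariate central limit theorem for bounded i.i.d.\ vectors.

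The underlying ideas have classical sources. Passing from finite-dimensional distributions to integrals under a moment condition is a principle of \citet{grinblat1976} and \citet{cremers1986}; see also \citet{bogachev2016}. Pointwise treatment of the absolute value is familiar from $L^1$-regression \citep{knight1998}. Our telescoping identity and variance formula are forms of the Duhamel equation and the martingale isometry used by \citet{gill1980}, written so that each can be checked in a few lines. The weights in the identity are those of redistribution to the right \citep{efron1967,satten2001}. Our contribution is to combine these ideas into a complete elementary proof; none of the results just mentioned is assumed.

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:inference} states the theorem and outlines the argument, and Section~\ref{sec:discussion} discusses its scope. The full proof is in Appendix~\ref{app:proofs}.

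\section{Notation}\label{sec:notation}

For $j=1,2$ and $i=1,\dots,n_j$, let the event times $T_{ij}$ and censoring times $C_{ij}$ be nonnegative and mutually independent, with $S_j(t)=P(T_{ij}>t)$ and $G_j(t)=P(C_{ij}>t)$. No continuity is required. One observes $X_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=\ind\{T_{ij}\le C_{ij}\}$. Put $n=n_1+n_2$, and fix $\tau\in(0,\infty)$ such that
\[
p:=\min_{j=1,2}P(X_{1j}\ge\tau)>0 .
\]
The number at risk, the number of events at time $s$, and the Kaplan-Meier estimator are
\[
Y_j(s)=\sum_{i}\ind\{X_{ij}\ge s\},\qquad
\Delta N_j(s)=\sum_i\ind\{T_{ij}=s\le C_{ij}\},\qquad
\hat S_j(t)=\prod_{s\le t}\Big(1-\frac{\Delta N_j(s)}{Y_j(s)}\Big),
\]
with $0/0=0$. The estimand and the ABC statistic are
\[
\Delta_\tau=\frac1\tau\int_0^\tau|S_1(t)-S_2(t)|\,dt,\qquad
\hat\Delta_\tau=\frac1\tau\int_0^\tau|\hat S_1(t)-\hat S_2(t)|\,dt .
\]
The point $\tau$ does not affect these integrals, so we work with $t<\tau$. There $S_j(t)\ge p$ and $S_j(t-)G_j(t-)\ge p$, even if $S_j(\tau)=0$. All survival functions and their estimators equal $1$ at negative times.

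\section{Asymptotic Inference}\label{sec:inference}

Limits are taken along a sequence of sample sizes with $\min(n_1,n_2)\to\infty$ and
\begin{equation}\label{eq:groups}
n_j/n\to\kappa_j\in(0,1),\qquad j=1,2 .
\end{equation}
Let $A_j$ be the cumulative hazard function, $dA_j(s)=-dS_j(s)/S_j(s-)$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_j(t)=\frac1{\kappa_j}\int_{[0,t]}\frac{dA_j(s)}{(1-\Delta A_j(s))S_j(s-)G_j(s-)}
=\frac1{\kappa_j}\int_{[0,t]}\frac{d(1/S_j)(s)}{G_j(s-)} .
\end{equation}
The two expressions agree because $(1-\Delta A_j(s))S_j(s-)=S_j(s)$ and $d(1/S_j)=dA_j/S_j$. The second shows that $\Gamma_j\le 1/(\kappa_jp^2)$ on $[0,\tau)$.

\begin{theorem}[{\citealp[Theorem~2]{mack2026}}]\label{thm:main}
Assume \eqref{eq:groups}, and put $\mathbb G(t)=S_1(t)W_1(\Gamma_1(t))+S_2(t)W_2(\Gamma_2(t))$ for independent standard Wiener processes $W_1,W_2$. Then
\[
\sqrt n(\hat\Delta_\tau-\Delta_\tau)\xrightarrow{d}
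D:=\frac1\tau\int_{\{S_1=S_2\}}|\mathbb G(t)|\,dt
+\frac1\tau\int_{\{S_1\ne S_2\}}\sign\big(S_1(t)-S_2(t)\big)\mathbb G(t)\,dt ,
\]
where both sets are taken within $[0,\tau]$.
\end{theorem}

To see where the two terms come from, write
\[
f=S_1-S_2,\qquad Z_n=\sqrt n(\hat S_1-\hat S_2-f),\qquad
\psi_t(z)=\begin{cases}|z|,&f(t)=0,\\ \sign(f(t))\,z,&f(t)\ne0.\end{cases}
\]
Then $\sqrt n(\hat\Delta_\tau-\Delta_\tau)$ and $D$ are the averages over $[0,\tau)$ of
\[
V_n(t)=|\sqrt n f(t)+Z_n(t)|-|\sqrt n f(t)|\qquad\text{and}\qquad V(t)=\psi_t(\mathbb G(t)),
\]
respectively. We have $|V_n|\le|Z_n|$ and $|V|=|\mathbb G|$. Since the absolute value is linear on each half-line,
\begin{equation}\label{eq:exact}
V_n(t)=\psi_t(Z_n(t))\qquad\text{unless}\qquad 0<\sqrt n\,|f(t)|<|Z_n(t)| .
\end{equation}
We show that $Z_n$ has bounded second moments and that its finite-dimensional distributions converge to those of $\mathbb G$. By \eqref{eq:exact}, the same then holds for $V_n$ and $V$. Replacing each time average by an average over $k$ uniform random times costs $O(k^{-1/2})$ uniformly in $n$, and the theorem follows.

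\begin{remark}
The proof also gives $\sup_n nE(\hat\Delta_\tau-\Delta_\tau)^2<\infty$, by \eqref{eq:K} below and Jensen's inequality. Hence the means converge as well, which identifies the leading term of the bias:
\[
\sqrt n\,(E\hat\Delta_\tau-\Delta_\tau)\to ED=\frac1\tau\sqrt{\frac2\pi}\int_{\{S_1=S_2\}}S_1(t)\sqrt{\Gamma_1(t)+\Gamma_2(t)}\,dt .
\]
\end{remark}

\begin{remark}
If one quotes the convergence $Z_n\xrightarrow{d}\mathbb G$ in the supremum norm, as the original proof does, then \eqref{eq:exact} alone finishes the argument. With $\Phi(z)=\tau^{-1}\int_0^\tau\psi_t(z(t))\,dt$ and Lebesgue measure $\lambda$, it gives
\[
\big|\sqrt n(\hat\Delta_\tau-\Delta_\tau)-\Phi(Z_n)\big|
\le\frac{2\|Z_n\|_\infty}{\tau}\,\lambda\Big\{t\in[0,\tau):0<|f(t)|<\frac{\|Z_n\|_\infty}{\sqrt n}\Big\}.
\]
The right side tends to $0$ in probability, since $\|Z_n\|_\infty=O_P(1)$ and the sets $\{0<|f|<\varepsilon\}$ decrease to the empty set as $\varepsilon\downarrow0$. As $\Phi$ is Lipschitz, $\Phi(Z_n)\xrightarrow{d}\Phi(\mathbb G)=D$. The appendix does not use this shortcut.
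\end{remark}

\section{Conclusion and Discussion}\label{sec:discussion}

The limit law of the ABC statistic depends only on the behavior of the Kaplan-Meier estimator at fixed times. Its proof therefore needs no tightness, no outer probabilities and no derivatives in function spaces. Ties, including ties between event and censoring times, require no separate argument, and neither does the shape of the set $\{S_1=S_2\}$.

\citet{mack2026} justify their oracle and subsampling tests through the statement of the limit law, so the present proof can be substituted there. Their almost sure consistency theorem and the validity of their modified bootstrap are separate results, which we have not reproved.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

The two lemmas concern a single sample, so we drop the index $j$ and write $m$ for its size. For $s<\tau$ put
\[
\xi_i(s)=\frac{\ind\{T_i>s\}}{S(s)} .
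\]
This path starts at $1$, rises to at most $1/p$, and drops to $0$ at $T_i$. Its total variation is thus at most $2/p$, and all integrals below are ordinary Lebesgue-Stieltjes integrals.

Let $\mathcal F_s$ be generated by all the $C_i$ and all indicators $\ind\{T_i>u\}$ with $u\le s$. A \emph{weight} is a left-continuous process $(h(s))_{s<\tau}$, bounded by a constant, such that $h(s)$ is $\mathcal F_s$-measurable. For a weight $h$ and $0\le t<\tau$ define
\[
J_t(h)=\frac1{\sqrt m}\sum_{i=1}^m\int_{[0,t]}h(s)\ind\{C_i\ge s\}\,d\xi_i(s).
\]

\begin{lemma}\label{lem:var}
We have $EJ_t(h)=0$ and
\begin{equation}\label{eq:var}
E[J_t(h)^2]=\int_{[0,t]}E\Big[h(s)^2\frac{Y(s)}{mS(s-)}\Big]\,d(1/S)(s)
\le\frac1p\int_{[0,t]}E[h(s)^2]\,d(1/S)(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $a<b<\tau$. Given $\mathcal F_a$, the individuals with $T_i>a$ survive beyond $b$ independently, each with probability $S(b)/S(a)$. So the increments $\xi_i(b)-\xi_i(a)$ are conditionally independent, with mean $0$ and variance $\xi_i(a)(1/S(b)-1/S(a))$.

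Put $H_i(s)=h(s)\ind\{C_i\ge s\}$ and take an equidistant grid $-1=a_0<\dots<a_k=t$. The terms of
\[
R_k=\sum_{i,l}H_i(a_{l-1})\big(\xi_i(a_l)-\xi_i(a_{l-1})\big)
\]
are then centered and uncorrelated. Hence $ER_k=0$ and
\[
E[R_k^2]=\sum_{i,l}E\big[H_i(a_{l-1})^2\xi_i(a_{l-1})\big]\Big(\frac1{S(a_l)}-\frac1{S(a_{l-1})}\Big).
\]
As $k\to\infty$, the left endpoint of the cell $(a_{l-1},a_l]$ containing $s$ tends to $s$ strictly from the left. By bounded convergence, $R_k\to\sqrt m\,J_t(h)$ pathwise and boundedly, and the last sum tends to $\sum_i\int_{[0,t]}E[H_i(s)^2\xi_i(s-)]\,d(1/S)(s)$. Finally, $\sum_i\ind\{C_i\ge s\}\xi_i(s-)=Y(s)/S(s-)\le m/p$.
\end{proof}

The error of the Kaplan-Meier estimator can be written in terms of $J_t$, with a weight that is nearly deterministic. This gives everything we need about it.

\begin{lemma}\label{lem:km}
Let $\gamma(t)=\int_{[0,t]}d(1/S)(s)/G(s-)$, and let $W$ be a standard Wiener process.
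\begin{enumerate}
\item[(a)] For all $m$ and all $t<\tau$, we have $mE[(\hat S(t)-S(t))^2]\le5/p^4$.
\item[(b)] As $m\to\infty$, the finite-dimensional distributions of $\sqrt m(\hat S(t)-S(t))$, $0\le t<\tau$, converge to those of $S(t)W(\gamma(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the weights
\[
\hat w(s)=\frac{\hat S(s-)}{\max\{Y(s)/m,\;p/2\}},\qquad w(s)=\frac1{G(s-)},
\]
both with values in $[0,2/p]$, and the event $B=\{Y(\tau)\ge mp/2\}$. Since $Y(\tau)$ is binomial with mean at least $mp$, Chebyshev's inequality gives $P(B^c)\le1/(mp^2)$. We claim that
\begin{equation}\label{eq:identity}
\sqrt m\,(\hat S(t)-S(t))=S(t)J_t(\hat w)\qquad\text{on }B,\quad 0\le t<\tau.
\end{equation}
Cut $(-1,t]$ at all the $T_i$ and $C_i$ that lie in it. On a resulting piece $(a,b]$ we have $\hat w(s)=m\hat S(a)/Y(b)$ and $\ind\{C_i\ge s\}=\ind\{C_i\ge b\}$. Among the individuals with $C_i\ge b$, exactly $Y(b)$ have $T_i>a$, and exactly $Y(b)-\Delta N(b)$ have $T_i>b$. The piece therefore contributes
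\[
\frac{\hat S(a)}{Y(b)}\Big(\frac{Y(b)-\Delta N(b)}{S(b)}-\frac{Y(b)}{S(a)}\Big)
=\frac{\hat S(b)}{S(b)}-\frac{\hat S(a)}{S(a)}
\]
to $J_t(\hat w)/\sqrt m$. The contributions add up to $\hat S(t)/S(t)-1$, which proves \eqref{eq:identity}.

(a) The case $t<0$ is trivial. Otherwise, $d(1/S)$ has mass at most $1/p$ on $[0,t]$, so \eqref{eq:identity} and \eqref{eq:var} give
\[
mE[(\hat S(t)-S(t))^2]\le E[J_t(\hat w)^2]+mP(B^c)\le 4/p^4+1/p^2\le5/p^4 .
\]

(b) Fix $s<\tau$. Letting $t\uparrow s$ in (a) shows that $\hat S(s-)\to S(s-)$ in probability. Also $Y(s)/m\to S(s-)G(s-)\ge p$ in probability. Hence $\hat w(s)\to w(s)$ in probability and, by boundedness, in mean square. By \eqref{eq:var} and bounded convergence, $E[J_t(\hat w-w)^2]\to0$. For each fixed $t$, \eqref{eq:identity} now yields
\[
\sqrt m\,(\hat S(t)-S(t))=S(t)J_t(w)+o_P(1).
\]
Because $w$ is deterministic, $(J_{t_1}(w),\dots,J_{t_k}(w))$ is $m^{-1/2}$ times a sum of $m$ bounded, centered i.i.d.\ vectors. For $u\le t$, apply \eqref{eq:var} to the weights $w$ and $w\ind_{(u,\tau)}$, using $EY(s)=mS(s-)G(s-)$. This gives
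\[
E[J_t(w)^2]=\gamma(t),\qquad E[(J_t(w)-J_u(w))^2]=\gamma(t)-\gamma(u).
\]
Thus $E[J_u(w)J_t(w)]=\gamma(u)$, and the multivariate central limit theorem proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:km} to the two independent samples. By part (b), \eqref{eq:groups}, \eqref{eq:Gamma}, and the scaling and symmetry of the Wiener process, the finite-dimensional distributions of $Z_n$ on $[0,\tau)$ converge to those of $\mathbb G$. For fixed $t$, the exceptional event in \eqref{eq:exact} therefore has probability tending to $0$. Since each $\psi_t$ is continuous, the finite-dimensional distributions of $V_n$ converge to those of $V$. By part (a) and the boundedness of $n/n_j$ and $\Gamma_j$, there is a constant $K$ with
\begin{equation}\label{eq:K}
E[V_n(t)^2]\le E[Z_n(t)^2]\le K,\qquad E[V(t)^2]=E[\mathbb G(t)^2]\le K
\end{equation}
for all $n$ and $0\le t<\tau$. Both $V_n$ and $V$ are jointly measurable, because $Z_n$ and $\mathbb G$ have right-continuous paths.

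Let $U_1,\dots,U_k$ be i.i.d.\ uniform on $[0,\tau)$ and independent of everything else. Given $V_n$, the variables $V_n(U_l)$ are i.i.d.\ with mean $\tau^{-1}\int_0^\tau V_n\,dt$ and variance at most $\tau^{-1}\int_0^\tau V_n^2\,dt$. Hence
\begin{equation}\label{eq:mc}
E\Big[\Big(\frac1k\sum_{l=1}^kV_n(U_l)-\frac1\tau\int_0^\tau V_n(t)\,dt\Big)^2\Big]\le\frac Kk ,
\end{equation}
and likewise for $V$. Let $g:\mathbb R\to\mathbb R$ be bounded and $1$-Lipschitz. For fixed $k$, conditioning on $U_1,\dots,U_k$ and bounded convergence give
\[
E\,g\Big(\frac1k\sum_{l=1}^kV_n(U_l)\Big)\to E\,g\Big(\frac1k\sum_{l=1}^kV(U_l)\Big).
\]
Together with \eqref{eq:mc}, this shows
\[
\limsup_{n\to\infty}\big|E\,g\big(\sqrt n(\hat\Delta_\tau-\Delta_\tau)\big)-E\,g(D)\big|\le2\sqrt{K/k}.
\]
Letting $k\to\infty$ proves the theorem.
\end{proof}

\end{document}
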